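\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\W}{\mathcal W}
\newcommand{\Wc}{\mathcal W_{\rm cont}}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\V}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\bM}{\mathbb M}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\E}{\mathbb E}
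\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}
\title{Sharp Local Entropy Bounds in the Sliced Wasserstein Space\\
in Dimensions Two and Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asymptotic theory of Fr\'echet regression often rests on a local entropy
integral of the response space. For distributions on a compact interval, this
integral is known to grow like $\delta^{-1/2}$ as the ball radius $\delta$
tends to zero. We obtain the corresponding result for distributions on the
square and the cube, equipped with the quadratic sliced Wasserstein distance.
For $d\in\{2,3\}$, the space of all probability measures on $[0,1]^d$ has
metric entropy of exact order $\eps^{-2d/(d+1)}$, with no logarithmic factor
and no assumption on densities. At every center with a nonzero absolutely
continuous component, the local entropy integral has exact order
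$\delta^{-2/3}$ for $d=2$ and $\delta^{-3/4}$ for $d=3$. These rates also hold
within the class of positive densities, and uniformly over any set of centers
that contains such a center. For $4\le d\le6$, we show that the integral is
finite, without determining its order. The proof uses point--hyperplane
incidence estimates to control gaps in the projections of a measure.
\end{abstract}

\section{Introduction}\label{sec:intro}

In Fr\'echet regression \citep{PM2019}, a response $Y$ in a metric space
$(\bM,d_\bM)$ is related to a predictor $X$ by the minimizer $m_\oplus(x)$ of
$y\mapsto\E[d_\bM^2(Y,y)\mid X=x]$. General convergence rates for estimators of
$m_\oplus$ are expressed through the size of the open balls $B_\bM(y,\delta)$.
Write $N(r,S,d_\bM)$ for the covering number of $S$ by open balls of radius $r$
centered in $S$. \citet{IJP2025} work under the condition
\begin{equation}\label{eq:condition}
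\int_0^1\sqrt{1+\log N\bigl(\delta\eps,B_\bM(m_\oplus(x),\delta),d_\bM\bigr)}
\dd\eps=O(\delta^{\alpha-1})\quad\text{as}\quad\delta\to0,
\end{equation}
and their rates improve with $\alpha\in(0,1]$. The original condition of
\citet{PM2019} is the case $\alpha=1$. For the quadratic Wasserstein space over
an interval, \citet{IJP2026} showed that $\alpha=1$ fails. \citet{IJ2026} then
proved that the best exponent is $\alpha=1/2$ at every center with a nonzero
absolutely continuous component.

Many distribution-valued responses are multivariate. Examples are joint
distributions of two or three measurements, images and volumetric scans. The
Wasserstein space over $[0,1]^d$ has entropy $\eps^{-d+o(1)}$ \citep{Kl2012},
which reaches the threshold $\eps^{-2}$ for convergence of the entropy integral
already at $d=2$. A standard alternative is the sliced Wasserstein distance
$\SW_2$, which averages the univariate cost over all projections
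\citep{BRPP2015}. \citet{CM2023} developed Fr\'echet regression for this
distance, assuming smooth densities bounded away from zero and infinity.

We ask whether \eqref{eq:condition} holds on the whole sliced Wasserstein space,
and with which exponent. \citet{PS2023} showed that $\SW_2$ is comparable to the
Sobolev norm of order $-(d+1)/2$ for densities that are bounded above and below
and agree near the boundary. This suggests the entropy $\eps^{-2d/(d+1)}$. They
also showed that $\SW_2$ behaves like the ordinary Wasserstein distance near
discrete measures, so the comparison does not extend to the whole space. See
\citet{NS2026} for recent comparisons between the two distances. The elementary
inequalities $\SW_2\le W_2$ and $\SW_2^2\le C\,\SW_1$ lead to the entropy
exponents $d$ and $4d/(d+1)$. Neither gives a finite integral in
\eqref{eq:condition} when $d\ge2$, and we know of no earlier bound that does.

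We answer the question for $d\in\{2,3\}$. At every center $\mu$ with a nonzero
absolutely continuous component, we prove that
\[
\log N\bigl(\delta\eps,B(\mu,\delta),\SW_2\bigr)\asymp(\delta\eps)^{-2d/(d+1)},
\quad 0<\delta\le1,\quad 0<\eps\le\eps_\mu .
\]
The upper bound holds for the whole space. The best exponent in
\eqref{eq:condition} at such centers is therefore $\alpha=1/(d+1)$. In these
dimensions, we also show that every probability measure on $[0,1]^d$ is within
distance $K^{-(d+1)/(2d)+o(1)}$ of a measure with $K$ atoms. For $4\le d\le6$,
we prove \eqref{eq:condition} with some $\alpha>0$. We do not determine the
exact order for $d\ge4$.

The difficulty comes from gaps in projections. An error in the mass of a
half-space is costly when little mass lies near its boundary, because the excess
must then travel far. We show that the indicators of half-spaces with sparsely
populated boundaries lie close to a subspace of small dimension. The geometric
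input is the high--low method \citep{GSW2019} in the form developed by
\citet{CPZ2025} for Heilbronn's triangle problem; see also \citet{MWZ2025}.
Lemmas~\ref{lem:highlow} and~\ref{lem:incidence} are hyperplane versions of
results of \citet{CPZ2025}. The boxes and the use of a stable set of directions
are their ideas, and we include proofs of the versions that we need. The new
steps are the low-rank approximation in Proposition~\ref{prop:rank} and its
conversion into transport bounds. The lower bound uses a hypercube of local
perturbations, as in \citet{IJ2026}.

Section~\ref{sec:half} contains the approximation of half-spaces, and
Section~\ref{sec:full} derives the pointwise entropy bounds. Positive densities
are considered in Section~\ref{sec:cont} and uniform bounds in
Section~\ref{sec:uniform}.

\section{Low-rank approximation of half-spaces}\label{sec:half}

Throughout, $2\le d\le6$ and
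\[
k:=d-1,\quad D:=\frac{d+1}2,\quad \beta:=\frac{d+1}{2d},\quad
a_d:=\frac{2d+7+\sqrt{12d+37}}{4(d+1)}.
\]
Positive constants $c,C$ may change from line to line. We write $|\cdot|$ for
the cardinality of a finite set and for Lebesgue measure. For $x=(x',x_d)$ and
$z=(z',z_d)$ in $\R^k\times\R$, put
\[
[x,z]:=x_d+z_d-x'\cdot z',\quad \one_z(x):=\one\{[x,z]>0\},\quad
Z:=[0,1)^k\times[-d,d).
\]
Fix a smooth probability density $\chi$ that is supported in $(-1,1)$ and
positive on $[-1/2,1/2]$, and let $\chi_\rho:=\rho^{-1}\chi(\cdot/\rho)$. For
finite measures $\mu,\nu$ on $\R^d$, let
$T_\rho:=\iint\chi_\rho([x,z])\dd\mu(x)\dd\nu(z)$. We use without mention that
\[
c\rho T_\rho\le(\mu\otimes\nu)\{|[x,z]|<\rho\}\le C\rho T_{2\rho}.
\]
The letter $\ell$ ranges over $\{1,1/2,1/4,\ldots\}$. With $Q$ ranging over the
half-open dyadic cubes of side $\ell$, put
\[
\|\mu\|_\ell^2:=\sum_Q\mu(Q)^2,\quad e(\ell):=\ell^{-D}\|\mu\|_\ell\|\nu\|_\ell.
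\]
Since $\|\mu\|_\ell$ is nondecreasing in $\ell$,
\begin{equation}\label{eq:between}
e(\ell)\le(\ell'/\ell)^De(\ell'),\quad \ell\le\ell'.
\end{equation}

\begin{lemma}\label{lem:highlow}
Let $\mu$ and $\nu$ be supported in a fixed bounded set. For $0<g\le1$ and
$g\le\rho\le C$,
\[
T_\rho\le C\sum_{\ell\ge g}e(\ell),\quad
|T_\rho-T_g|\le C\sum_{\ell\ge g}\min(1,\rho/\ell)\,e(\ell).
\]
In particular, if $0<\gamma<1$ and $e(\ell)\le K\ell^\gamma$ for $\ell\ge g$,
then $T_\rho\le C_\gamma K$ and $|T_\rho-T_g|\le C_\gamma K\rho^\gamma$.
\end{lemma}

\begin{proof}
Let $\hat\mu(\xi):=\int e^{i\xi\cdot x}\dd\mu(x)$. Smoothing at scale $\ell$ and
Plancherel's identity give
\begin{equation}\label{eq:local-L2}
\int_B|\hat\mu|^2\le C\ell^{-d}\|\mu\|_\ell^2
\end{equation}
for every ball $B$ of radius $C/\ell$. Put
$\Phi(y):=\iint e^{iy[x,z]}\dd\mu\dd\nu$. Choose a Schwartz function $\psi$ on
$\R^k$ with compact spectrum such that $\psi(z')\ge1$ on the support of $\nu$.
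For $1/(2\ell)\le|y|\le1/\ell$, the function $h_y(z'):=\psi(z')\hat\mu(-yz',y)$
has spectrum in $\{|\xi|\le C/\ell\}$, and
$\Phi(y)=\int h_y(z')e^{iyz_d}\dd(\nu/\psi)$. Hence,
\[
|\Phi(y)|^2\le C\|h_y\|_2^2\int_{|\xi|\le C/\ell}
\bigl|\widehat{\nu/\psi}(\xi,y)\bigr|^2\dd\xi.
\]
Over this range of $y$, the substitution $\xi=-yz'$ and \eqref{eq:local-L2} give
$\int\|h_y\|_2^2\dd y\le C\ell^{-1}\|\mu\|_\ell^2$. The Cauchy--Schwarz
inequality and \eqref{eq:local-L2} then give $\int|\Phi|\dd y\le Ce(\ell)$ over
the same range. Also, $|\Phi|\le Ce(1)$. Now use
$2\pi T_\rho=\int\hat\chi(-\rho y)\Phi(y)\dd y$ and
$|\hat\chi(\rho y)-\hat\chi(gy)|\le C\min(1,\rho|y|)$. The terms with $\ell<g$
are absorbed by \eqref{eq:between} and the rapid decay of $\hat\chi$.
\end{proof}

Let $U,V\subseteq[0,1)^k$ be dyadic cubes with sides $u,v$ and lower corners
$c_U,c_V$, and let $l\in\mathbb Z$. A \emph{box of shape $(u,v)$} is a set
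\[
B=\{(x,z):x\in\Pi_B,\ z'\in V\},\quad
\Pi_B:=\{x:x'\in U,\ luv\le x_d-x'\cdot c_V<(l+1)uv\}.
\]
To \emph{rescale} by $B$ is to pass to the coordinates
\begin{gather*}
\tilde x'=\frac{x'-c_U}u,\quad \tilde x_d=\frac{x_d-x'\cdot c_V}{uv}-l,\quad
\tilde z'=\frac{z'-c_V}v,\quad \tilde z_d=\frac{z_d-c_U\cdot(z'-c_V)}{uv}+l.
\end{gather*}
Then $\Pi_B$ becomes $[0,1)^d$, $[x,z]=uv[\tilde x,\tilde z]$ and
$\dd z=uv^d\dd\tilde z$. A box of shape $(u,1)$ prescribes the dyadic cube of
side $u$ containing $x$. For $x\in[0,1)^d$ and $|[x,z]|\le Cv$, the box of shape
$(1,v)$ and the dyadic cube of side $v$ containing $z$ determine each other up
to $C$ choices. Below, $\Delta$ is a negative integer power of $2$, and
$\pi_1,\pi_2$ are the marginals of a measure $\pi$ on pairs $(x,z)$.

\begin{lemma}\label{lem:incidence}
Let $s,t>0$ and $s+t=d+1+2\gamma$, where $0<\gamma\le1/2$. There is a constant
$C_0$ such that the following holds for every large even $L$ and every
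$\Delta\le\Delta_0(L)$. Let $\pi$ be a finitely supported measure on
\[
\{(x,z):x\in[0,1)^d,\ z'\in[0,1)^k,\ |[x,z]|\le d\Delta^{2L}\}
\]
with total mass in $[\Delta^d,1]$. Suppose that $\pi(B)\le u^sv^t$ for all boxes
with $u,v\in\{1,\Delta,\ldots,\Delta^L\}$. Then, for some
$\rho\in[\Delta^{2L},\Delta^{L/2}]$,
\[
(\pi_1\otimes\pi_2)\{|[x,z]|<\rho\}\ge\Delta^{C_0}\rho.
\]
\end{lemma}

\begin{proof}
Choose integers $r_0\ge2(d+4)/\gamma$, $L_1>kr_0^2(1+2d/\gamma)$ and
$L_2\ge L_1(1+2d/\gamma)$. Let $C_0:=2d+4dL_2+2$ and $L\ge2(L_2+r_0)$. Suppose
that there are counterexamples along a sequence $\Delta\to0$. The notation
$o(1)$ refers to this sequence.

For $0\le i,j\le L$, let $\B_{i,j}$ be the partition into boxes of shape
$(\Delta^i,\Delta^j)$. Let $\V_j$ be the partition according to the dyadic cube
of side $\Delta^j$ containing $z'$. List these partitions and the common
refinements of all pairs of them. We claim that there is a set $S$ with
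$\pi(S)\ge\Delta^{d+o(1)}$ such that, in each listed partition, the cells
meeting $S$ have equal $\pi|_S$-mass up to factors $\Delta^{o(1)}$.

To see this, discard cells of mass below a large power of $\Delta$. By the
pigeonhole principle, there is a set $S_0$ of relative mass
$\omega\ge|\log\Delta|^{-C}$ such that the cells of each listed partition
$\mathcal P$ that meet $S_0$ have $\pi$-mass in some interval
$[m_{\mathcal P},2m_{\mathcal P}]$. Repeatedly delete from $S_0$ any cell whose
remaining mass is below $c\omega m_{\mathcal P}$. For small $c$, this removes at
most half of the mass of $S_0$, and the claim follows.

After passing to a subsequence, $S$ meets $\Delta^{-H(i,j)+o(1)}$ boxes of
$\B_{i,j}$. Within each of them, $S$ meets $\Delta^{-\Theta(i,j)+o(1)}$ cells of
$\V_{j+r_0}$. We have $H(0,0)=0$ and $H(i,j)\ge si+tj-d$, and increasing either
argument by one increases $H$ by at most $d$. Moreover, $0\le\Theta\le kr_0$,
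and $\Theta$ is nonincreasing in $i$.

We next find $i,j\le L_2$ such that
\begin{align}
H(i+r,j+r)-H(i,j)&\ge(d+1+\gamma)r,\quad 0\le r\le L/2,\label{eq:growth}\\
\Theta(i,j)-\Theta(i+r_0,j)&\le1.\label{eq:stable}
\end{align}
For $0\le i_0<L_1$, let $\phi(r):=H(i_0+r,r)-(d+1+\gamma)r$. Then
$\phi(0)\le dL_1$, $\phi(r)\ge\gamma r-d$ and $\phi(r+1)\le\phi(r)+d$. For each
integer $m\in[L_1,2L_1)$, consider the last $r$ with $\phi(r)\le dm$. These
$L_1$ values of $r$ are distinct and at most $2dL_1/\gamma$, and each pair
$(i_0+r,r)$ satisfies \eqref{eq:growth}. This gives $L_1^2$ pairs, with at most
$L_1(1+2d/\gamma)$ values of $j$. For fixed $j$, telescoping shows that
\eqref{eq:stable} fails for at most $kr_0^2$ values of $i$. By the choice of
$L_1$, some pair has both properties.

Fix a box of $\B_{i,j}$ meeting $S$. Restrict $\pi|_S$ to it, normalize and
rescale. Let $T_\rho$ and $e(\ell)$ refer to the marginals of the resulting
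probability measure. For $0\le r\le L/2$, put
\[
M_r:=H(i+r,j)-H(i,j),\quad M_r':=H(i,j+r)-H(i,j),\quad
e_r:=Dr-\frac{M_r+M_r'}2.
\]
Then $e(\Delta^r)\le\Delta^{-e_r-o(1)}$. Let $n_r$ count the pairs of boxes from
$\B_{i+r,j}$ and $\B_{i,j+r}$ that share a point of $S$ in the fixed box. For
such a pair, any $\tilde x$ arising from the first box and any $\tilde z$
arising from the second satisfy $|[\tilde x,\tilde z]|\le C\Delta^r$. Therefore,
\begin{equation}\label{eq:pairs}
T_{C\Delta^r}\ge n_r\Delta^{M_r+M_r'-r+o(1)}.
\end{equation}
The intersection of a pair meets at most $\Delta^{-r}$ boxes of $\B_{i+r,j+r}$.
By \eqref{eq:growth}, $n_r\ge\Delta^{-(d+\gamma)r+o(1)}$, so the right side of
\eqref{eq:pairs} is at least $\Delta^{-2e_r-\gamma r+o(1)}$. By
Lemma~\ref{lem:highlow} and \eqref{eq:between}, the left side is at most
$\Delta^{-e^*-D-o(1)}$, where $e^*:=\max_re_r$. Hence,
$2e_r+\gamma r\le e^*+D$. It follows that $e^*\le D$ and
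$e_r\le D-\gamma r/2$. Consequently,
\begin{equation}\label{eq:decay}
e(\ell)\le\Delta^{-d-2-o(1)}\ell^{\gamma/2},\quad \ell\ge\Delta^{L/2}.
\end{equation}

Counting directions gives $n_{r_0}\ge\Delta^{-M_{r_0}-\Theta(i+r_0,j)+o(1)}$ and
$M'_{r_0}\le\Theta(i,j)+r_0$. By \eqref{eq:stable} and \eqref{eq:pairs},
$T_{C\Delta^{r_0}}\ge\Delta^{1+o(1)}$. By \eqref{eq:decay} and
Lemma~\ref{lem:highlow}, this quantity differs from $T_{\Delta^{L/2}}$ by at
most $\Delta^{2-o(1)}$. Thus, $T_{\Delta^{L/2}}\ge\Delta^{1+o(1)}$. The fixed
box has $\pi|_S$-mass at least $\Delta^{d+2dL_2+o(1)}$. Undoing the
normalization and rescaling gives the conclusion with $\rho=\Delta^{i+j+L/2}$,
which is a contradiction.
\end{proof}

We now state the main estimate. Point sets may contain repetitions, and $\R^P$
carries the Euclidean norm.

\begin{proposition}\label{prop:rank}
Let $a<a_d$ be sufficiently close to $a_d$. There are $b\ge0$ and $C_1$, with
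$b>0$ if $d\le3$, such that the following holds for every small $\eta>0$ and all
$n\ge n_0(\eta)$. Let $P\subseteq[0,1)^d$ have $n$ points, let $1/n\le g\le1$
and $\lambda>0$, and put
\[
E:=\bigl\{z\in Z:|\{x\in P:|[x,z]|<g\}|\le\lambda ng\bigr\}.
\]
Then some subspace $\cL\subseteq\R^P$ of dimension at most $n^{1-\eta}$
satisfies
\[
\int_E\dist^2(\one_z,\cL)\dd z\le
n^{C_1\eta}\bigl(n^{2-2a}g^{-2}+n^{1-1/d}\lambda^{1+b}\bigr).
\]
\end{proposition}

\begin{proof}
Put $\vt:=1/(2a)$, $s:=3/(2a-1)$ and $t:=(d+3)/(2a)$, so that
\begin{equation}\label{eq:st}
s(1-\vt)=3\vt,\quad t=(d+3)\vt.
\end{equation}
The number $a_d$ solves $s+t=d+1$. For $d=2,\ldots,6$, its values are
$1.567\ldots$, $1.346\ldots$, $1.210\ldots$, $1.118\ldots$ and $1.051\ldots$.
They satisfy $(d+1)(a_d-1/(2d))<d+2$, and $a_d>2\beta$ for $d\le3$. For $a$
close to $a_d$, we therefore have $\vt\le1/2$, $t<d$ and $s+t=d+1+2\gamma$ with
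$0<\gamma\le1/2$, as well as
\begin{equation}\label{eq:slack}
(s+t)\max\{1,a-1/(2d)\}\le d+2.
\end{equation}
Multiplicative constants in this proof may depend on $\eta$.

The partition theorem of \citet{Ma1992} divides any finite $P'\subseteq\R^d$,
for $2\le h<|P'|$, into classes of sizes in $[h,2h)$ such that every hyperplane
splits at most $C(|P'|/h)^{1-1/d}$ classes. Taking the span of their indicators,
we obtain for every real $r>0$ a subspace $\cL'$ with
\begin{equation}\label{eq:matousek}
\dim\cL'\le r,\quad \dist^2(\one_z,\cL')\le C|P'|r^{-1/d}\quad\text{for all }z.
\end{equation}
This is trivial for $r\le C$ and $r\ge|P'|$. Repeated points are handled by a
small perturbation.

We will write $\one_z(x)$ on $P\times E$ as a sum of \emph{terms}. The $i$th
term vanishes outside a rectangle $P_i\times E_i$, whose \emph{mass} is
$m_i:=|P_i||E_i|/n$. For each $z\in E_i$, it is the indicator of a half-space on
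$P_i$, possibly after a fixed rounding of the points. Thus, \eqref{eq:matousek}
applies to it. Every pair will lie in at most $C$ rectangles, and the terms will
be of three kinds.
\begin{itemize}
\item[(i)] \emph{Low-rank terms} have ranks at most $R_i$, where
$\sum_i(m_iR_i^{2a-2\beta})^\vt\le n^\eta g^{-2\vt}$.
\item[(ii)] \emph{Regular terms} have disjoint rectangles and parameters
$\tau_i\in[g,1]$ taking at most $C$ values, where
$\sum_i(m_i\tau_i^2)^\vt\le n^\eta$, $\sum_i\tau_i^d\le n^\eta$ and
\begin{equation}\label{eq:regular}
\int_{E_i}|\{x\in P_i:|[x,z]|<g\}|\dd z\ge n^{-\eta}|P_i||E_i|g/\tau_i.
\end{equation}
\item[(iii)] \emph{Negligible terms} have total mass at most $n^{-3}$.
\end{itemize}

\emph{The recursion.} Take $C_0$ and $L$ as in Lemma~\ref{lem:incidence}, with
$\gamma L/2>C_0+2d$. Let $\Delta\asymp n^{-\eta_0}$, where $\eta_0>0$ is small in
terms of $\eta$ and $L$, and put $\kappa:=\Delta^d$. A \emph{node} is a
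rectangle $P_*\times E_*$ with coordinates obtained by successive rescalings, in
which $x\in[0,1)^d$, $z'\in[0,1)^k$ and $|[x,z]|\le4d$ throughout the rectangle.
If $(u_*,v_*)$ is the coordinatewise product of the shapes used, the
\emph{thickness} and \emph{weight} of the node are
\[
\tau:=u_*v_*,\quad W:=\bigl(|P_*|u_*^3v_*^{d+2}/n\bigr)^\vt.
\]
In the original coordinates, $|E_*|\le Cu_*v_*^d$, so the mass $m$ of the node
satisfies $(m\tau^2)^\vt\le CW$. The root is $P\times E$, and all nodes will have
$\tau\ge g$.

Fix a node, work in its coordinates, and put $\tilde g:=g/\tau$. If the original
measure of $E_*$ is at most $n^{-10d}$, the node becomes a negligible term. If
instead $\tilde g\ge\Delta^{2L}$, split both factors by cubes of side
$\tilde g/(10d)$. On each product, either $\one_z(x)$ is constant or
$|[x,z]|<\tilde g$ everywhere. We obtain terms of rank one and regular terms.
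Regular terms always receive the thickness of their node as $\tau_i$.

Otherwise, let $\mu_*$ and $\nu_*$ be the uniform probability measures on $P_*$
and $E_*$. Let $\rho$ range over the powers of $\Delta$ in $[\tilde g,1]$, and
let $Q_\rho(x)$ be the dyadic cube of side $\rho$ containing $x$. Let
$M_\rho(x)$ be the largest power of $2$ not exceeding
$\min\{1/\mu_*(Q_\rho(x)),\rho^{-d}\}$, and define $M'_\rho(z)$ from $\nu_*$ in
the same way. Split $P_*$ and $E_*$ into at most $(\log n)^C$ classes on which
all these functions are constant.

We treat each product of two classes separately. Let $\mu,\nu$ be the
restrictions of $\mu_*,\nu_*$ to the two classes. The classes meet at most
$CM_\rho$ and $CM'_\rho$ cubes of side $\rho$, and these cubes have masses at
most $1/M_\rho$ and $1/M'_\rho$.

\emph{Case 1: $M_\rho M_\rho'\le\kappa^2\rho^{-s-t}$ for some $\rho$.} Take the
largest such $\rho$, which is less than $1$. Let $x_\rho,z_\rho$ be the lower
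corners of $Q_\rho(x),Q_\rho(z)$. Since $|[x,z]-[x_\rho,z_\rho]|\le2d\rho$, the
term $\one\{[x_\rho,z_\rho]>2d\rho\}$ accounts for all pairs except those with
$|[x_\rho,z_\rho]|\le2d\rho$. Its rank is at most $R:=C\min(M_\rho,M'_\rho)$. By
\eqref{eq:slack},
\[
M'_\rho\rho^dR^{2a-2\beta}\le
C\rho^d(M_\rho M'_\rho)^{\max\{1,a-1/(2d)\}}\le C\rho^{-2}\le C\tilde g^{-2}.
\]
The second class has measure at most $CM'_\rho\rho^d$, so this term contributes
at most $CWg^{-2\vt}$ to the sum in (i).

If $M_\rho\le\kappa\rho^{-s}$, group the remaining pairs by $Q_\rho(x)$ and
rescale by the corresponding boxes of shape $(\rho,1)$. By concavity and
\eqref{eq:st}, the resulting child nodes have total weight at most
\begin{equation}\label{eq:primal}
CWM_\rho^{1-\vt}\rho^{3\vt}\le CW.
\end{equation}

If not, then $M_\rho'<\kappa\rho^{-t}$, and we group the remaining pairs by
$Q'=Q_\rho(z)$. The points $x$ paired with $Q'$ form a set $P_{Q'}$, and the
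group splits into at most $C$ children in boxes of shape $(1,\rho)$. Since
$M'_\rho<\rho^{-d}$, each such cube has $\nu_*(Q')\ge1/(2M_\rho')$. Apply
Lemma~\ref{lem:highlow} to $\mu$ and the restriction of $\nu_*$ to the union of
these cubes. The maximality of $\rho$ and \eqref{eq:between} give
$e(\ell)\le\kappa^{-2}\ell^\gamma$ for $\ell\ge\rho$. Hence,
$\sum_{Q'}\mu(P_{Q'})\le CM_\rho'\kappa^{-2}\rho$, and the children have total
weight at most
\[
CWM'_\rho(\kappa^{-2}\rho^{d+3})^\vt\le CW\kappa^{1-2\vt}\le CW.
\]

\emph{Case 2: Case 1 fails, and $M_\rho\le\kappa\rho^{-s}$ for some
$\rho\ge\Delta^{2L}$.} Use the same term as in Case 1 and the children in
\eqref{eq:primal}. The term now has rank at most $\Delta^{-2dL}$.

\emph{Case 3: Cases 1 and 2 fail.} For $\mu$ and $\nu$, we then have
\begin{equation}\label{eq:case3}
e(\ell)\le\kappa^{-2}\ell^\gamma\quad(\ell\ge\tilde g),\qquad
\mu(Q_\rho(x))\le\kappa^{-1}\rho^s\quad(\rho\ge\Delta^{2L}).
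\end{equation}
Let $\bar z$ be the lower corner of $Q_{\Delta^{2L}}(z)$, and let $\bar\nu$ be
the image of $\nu$ under $z\mapsto\bar z$. Choose a measure $\pi$ of maximal
total mass on the pairs with $|[x,\bar z]|\le d\Delta^{2L}$, subject to
$\pi_1\le\mu$, $\pi_2\le\bar\nu$ and the box constraints of
Lemma~\ref{lem:incidence}.

If this mass is at least $\kappa$, Lemma~\ref{lem:incidence} gives
$T_{C\rho'}\ge c\Delta^{C_0}$ for $\mu,\nu$ and some
$\rho'\in[\Delta^{2L},\Delta^{L/2}]$. By \eqref{eq:case3} and
Lemma~\ref{lem:highlow},
\[
T_{\tilde g}\ge c\Delta^{C_0}-C\kappa^{-2}\Delta^{\gamma L/2}\ge c\Delta^{C_0}/2.
\]
Thus, the product of the two classes satisfies \eqref{eq:regular}, and it
becomes a regular term.

Suppose that the mass is less than $\kappa$. Call a point $x$, a corner $\bar z$
or a box \emph{saturated} if its constraint holds with equality. The saturated
points have $\mu$-mass below $\kappa$, and the saturated corners have
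$\bar\nu$-mass below $\kappa$. The pairs involving them form two disjoint
rectangles, which become children with unchanged coordinates.

For each remaining $x$, consider the saturated boxes $B$ with $x\in\Pi_B$, and
assign $x$ to one such box for each maximal direction cube $V$ among them. The
points assigned to $B$ and the remaining $z$ with $z'\in V$ form a rectangle,
and these rectangles are disjoint. Rescale each by $B$. The part with
$\tilde z\in Z$ becomes a child, and the rest consists of two rectangles on which
$\one_z(x)$ is constant. By maximality of $\pi$, all pairs not yet treated have
$|[x,\bar z]|>d\Delta^{2L}$, so $\one_z(x)=\one_{\bar z}(x)$. They give one term
of rank one for each $\bar z$.

We bound the weights of the children of a fixed shape $(u,v)$. There are at most
$\kappa u^{-s}v^{-t}$ saturated boxes of this shape, and in particular none of
shape $(1,1)$. For a dyadic cube $Q$ of side $u$, let $CQ$ be a fixed concentric
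dilate. Rescale $\mu|_{CQ}$ and the second marginal of $\pi|_{\{x\in Q\}}$ by the
box of shape $(u,1)$ given by $Q$. At a power $\ell\ge v$ of $\Delta$, the
squares of their $\|\cdot\|_\ell$-norms are at most
$\kappa^{-1}(u\ell)^s\mu(CQ)$ and $Cu^s\ell^t\pi_1(Q)$, by \eqref{eq:case3} and
the box constraints. For these two measures, \eqref{eq:between} gives
\[
e(\ell)\le C\kappa^{-3/2}u^s\{\mu(CQ)\pi_1(Q)\}^{1/2}\ell^\gamma,\quad\ell\ge v.
\]
If $(x,\bar z)\in B$ is in the support of $\pi$ and $y\in\Pi_B$, then
$|y-x|\le Cu$ and $|[y,\bar z]|\le Cuv$. Lemma~\ref{lem:highlow} and the
Cauchy--Schwarz inequality over $Q$ therefore give
\[
\sum_B\pi(B)\mu(\Pi_B)\le C\kappa^{-1}u^sv.
\]
So $\sum_B\mu(\Pi_B)\le C\kappa^{-1}v^{1-t}$ over the saturated boxes. By
concavity and \eqref{eq:st}, the total weight of these children is at most
\[
CW(\kappa u^{-s}v^{-t})^{1-\vt}(\kappa^{-1}v^{1-t}u^3v^{d+2})^\vt
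=CW\kappa^{1-2\vt}\le CW.
\]

\emph{Summation over nodes.} From a node to a child, none of $\tau$, $|P_*|$ and
the original measure of $E_*$ increases, and one of them is multiplied by at
most $\Delta$. The depth is therefore bounded. Each product of classes has at
most $C(uv)^{-d}$ children of shape $(u,v)$. Hence, the sums of $W$ and of
$\tau^d$ over all nodes are at most $(\log n)^C$. This proves (ii). It also shows
that there are at most $n^{d+1}$ nodes, which proves (iii). Apart from the terms
of Case 1, the number and ranks of the low-rank terms of a node are at most
$(\log n)^C\Delta^{-5dL}$. For small $\eta_0$, they contribute at most
$n^{\eta/2}Wg^{-2\vt}$ to the sum in (i). This proves (i).

\emph{Allocation of ranks.} Put $r:=n^{1-2\eta}$. Measure squared errors by
integrating over $z$ and averaging over $x\in P$. By \eqref{eq:matousek}, a term
has an approximation of rank at most $r_i$, supported on its rectangle, with
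error at most $Cm_ir_i^{-1/d}$. By bounded overlap, the errors add up to a
constant factor. We drop the negligible terms.

For low-rank terms, take $r_i$ proportional to $w_i:=(m_iR_i^{2a-2\beta})^\vt$,
with sum $r$. The error is zero if $r_i\ge R_i$, and it is at most
$Cw_i^{2a}r_i^{1-2a}$ otherwise. The total is at most
\[
Cr^{1-2a}\Bigl(\sum_iw_i\Bigr)^{2a}\le n^{C\eta}n^{1-2a}g^{-2}.
\]

Now consider the regular terms with $\tau_i=\tau$, of which there are at most
$n^\eta\tau^{-d}$. The definition of $E$, \eqref{eq:regular} and disjointness
give $|P_i|\le n^{1+\eta}\lambda\tau$ and $\sum_im_i\le Cn^\eta\lambda\tau$. If
$\tau^k\ge n^{4\eta}\lambda$, then $\sum_i|P_i|\le r$, and we represent these
terms exactly. Otherwise, take $r_i$ proportional to $m_i^{1/(2\beta)}$, with sum
$r$. With $\|m\|_q:=(\sum_im_i^q)^{1/q}$, the total error is at most
$Cr^{-1/d}\|m\|_{1/(2\beta)}$. H\"older's inequality gives
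\[
\|m\|_{1/(2\beta)}\le(n^\eta\tau^{-d})^{1/d}\|m\|_1\le n^{C\eta}\lambda.
\]
This is the required bound with $b=0$. If $d\le3$, then $a>2\beta$, and so
$\zeta:=1/(d(2a-1))<1/(d+2)$. Interpolation, (ii) and $\tau^k<n^{4\eta}\lambda$
give
\[
\|m\|_{1/(2\beta)}\le\|m\|_\vt^\zeta\|m\|_1^{1-\zeta}
\le n^{C\eta}\lambda^{1-\zeta}\tau^{1-3\zeta}\le n^{C\eta}\lambda^{1+b},
\quad b:=\frac{1-(d+2)\zeta}k>0.
\]
The constants multiplying $\eta$ in these exponents do not depend on $\eta$. The
sum of all the approximations has rank at most $Cr\le n^{1-\eta}$, and we let
$\cL$ be its range.
\end{proof}

\section{Pointwise local entropy bounds on sliced Wasserstein space}
\label{sec:full}

Let $\W$ be the set of probability measures on $[0,1]^d$, and let $\sigma$ be
the uniform probability measure on the unit sphere. Write $\mu^\theta$ for the
image of $\mu$ under $x\mapsto\theta\cdot x$. On the line, $W_p$ is the $L^p$
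distance between quantile functions. The sliced Wasserstein distance is
\[
\SW_p(\mu,\nu):=\Bigl(\int W_p^p(\mu^\theta,\nu^\theta)\dd\sigma(\theta)\Bigr)^{1/p}.
\]
It is nondecreasing in $p$, and $\SW_p^p$ is jointly convex. For
$\mu\in\M\subseteq\W$, let $B_\M(\mu,\delta)$ be the open $\SW_2$-ball in $\M$,
and put
\[
I_\M(\mu,\delta):=\int_0^1\sqrt{1+\log N(\delta\eps,B_\M(\mu,\delta),\SW_2)}\dd\eps.
\]
Following \citet{IJ2026}, let $\mathrm{ACC}$ denote the measures in $\W$ with a
nonzero absolutely continuous component.

For measures on $(0,1)^d$, put $F_\mu(z):=\int\one_z\dd\mu$ and
$A_\mu(z,g):=\mu\{x:|[x,z]|<g\}$. For two probability measures $\mu,\nu$ on
$(0,1)^d$, define
\[
\Psi(g):=\sum\int_Z\bigl(|F_\mu(z)-F_\nu(z)|-A_\mu(z,g)\bigr)_+\dd z.
\]
The sum is over the $2^dd!$ symmetries of the cube, applied to both measures.

\begin{lemma}\label{lem:transport}
For $p\ge2$ and $G>0$,
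\[
\SW_p^p(\mu,\nu)\le C\int_0^1g^{p-2}\Psi(g)\dd g,\quad
\SW_2^2(\mu,\nu)\le C\int_0^G\Psi(g)\dd g+CG^{2-p}\SW_p^p(\mu,\nu).
\]
\end{lemma}

\begin{proof}
Let $\bar\mu:=(\mu+\nu)/2$. By convexity, $\bar\mu$ is within
$2^{-1/p}\SW_p(\mu,\nu)$ of both measures. The triangle inequality gives
$\SW_p(\mu,\bar\mu)\asymp\SW_p(\mu,\nu)$. Up to constants, integration over the
sphere can be replaced by a sum over symmetries and an integral over the
projections $x\mapsto x_d-x'\cdot z'$, $z'\in[0,1)^k$.

For one such projection, let $F,\bar F$ be the distribution functions of
$\mu,\bar\mu$, and let $q,\bar q$ be their quantile functions. Put
$J(g):=\int_0^1(|q-\bar q|-g)_+$. By Fubini's theorem,
\begin{align*}
\int_0^1|q-\bar q|^p&=p(p-1)\int_0^dg^{p-2}J(g)\dd g,\\
J(2g)&=\int\bigl\{(F(y-g)-\bar F(y+g))_++(\bar F(y-g)-F(y+g))_+\bigr\}\dd y.
\end{align*}
Since $\bar\mu\ge\mu/2$, both differences in the last line are at most
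$|F(y)-\bar F(y)|-\{F(y+g)-F(y-g)\}/2$. After integration over $z'$ and
summation over symmetries, $J(2g)$ is thus at most $\Psi(g)$. The first
assertion follows because $\Psi$ is nonincreasing. For the second, use
$J(g)\le G^{2-p}g^{p-2}J(g)$ for $g\ge2G$.
\end{proof}

\begin{proposition}\label{prop:atoms}
If $d\in\{2,3\}$, there is $p>2$ with the following property. For every
$0<\beta'<\beta$, every $\mu\in\W$ and every integer $K\ge1$, some $\nu\in\W$
with at most $K$ atoms satisfies $\SW_p(\mu,\nu)\le C_{\beta'}K^{-\beta'}$.
Moreover,
\begin{equation}\label{eq:rough}
\log N(\eps,\W,\SW_p)\le C_{\beta'}\eps^{-1/\beta'},\quad 0<\eps\le1.
\end{equation}
If $4\le d\le6$, both assertions hold with $p=2$ for every $0<\beta'<a_d/2$.
\end{proposition}

\begin{proof}
Take $a,b$ from Proposition~\ref{prop:rank}. If $d\le3$, choose $p\in(2,2+b]$
with $p\beta\le a$. Otherwise, put $p=2$. Suppose that $\mu$ is a discrete
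measure on $(0,1)^d$, and that $P$ is a set of $n$ of its atoms whose masses
$m_x$ lie in $[m,2m]$. Then $m\le1/n$. For large $n$, we show how to remove a
quarter of these atoms. Put $\eps_n:=n^{-\beta}$.

For each symmetry of the cube, take the subspace in \eqref{eq:matousek} with
$r=cn$. Take also the subspaces of Proposition~\ref{prop:rank} for all dyadic
$g\in[\eps_n,1]$ and $\lambda=A/(ng)$, with dyadic $A\in[n^{-3},n]$. Let $\cL$ be
spanned by all of these and the constant vector. For small $c$, we have
$\dim\cL\le n/32$, and
\[
Y(z):=\dist(\one_z,\cL)\le Cn\eps_n.
\]

We use the partial coloring theorem of \citet{LM2015}. If $v_j\in\R^n$,
$c_j\ge0$ and $\sum_je^{-c_j^2/16}\le n/16$, it gives $y\in[-1,1]^n$ with
$|y\cdot v_j|\le c_j\|v_j\|_2$ for all $j$ and with at least $n/2$ coordinates
equal to $\pm1$. (Their tolerance for these coordinates is removed by
compactness.) Apply it to the vectors $(m_xv(x))_{x\in P}$. Use threshold $0$
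when $v$ runs over a basis of $\cL$, and threshold $C\sqrt{\log n}$ when $v$ runs
over the projections onto $\cL^\perp$ of the at most $Cn^d$ half-space
indicators. Changing the sign of $y$ if necessary, we may assume that at least
$n/4$ coordinates equal $-1$. Replace each $m_x$ by $(1+y_x)m_x$. The result is a
probability measure $\nu$ with
\[
|F_\mu(z)-F_\nu(z)|\le m\tilde Y(z),\quad \tilde Y:=C\sqrt{\log n}\,Y.
\]

Split the integral in Lemma~\ref{lem:transport} dyadically. The range
$g\le2\eps_n$ contributes at most $C\eps_n^p\sqrt{\log n}$, and the set
$\{\tilde Y\le2n^{-3}\}$ contributes at most $Cn^{-4}$. Fix dyadic $g\ge\eps_n$
and $A\le Cn\eps_n\sqrt{\log n}$. If $A/2<\tilde Y(z)\le A$ and the integrand of
$\Psi(g)$ is positive, then $z$ belongs to the set $E$ of
Proposition~\ref{prop:rank} with $\lambda=A/(ng)$. Such $z$ contribute to
$g^{p-1}\Psi(g)$ at most
\begin{align*}
\frac{Cg^{p-1}}n\min\Bigl\{A,\frac1A\int_E\tilde Y^2\Bigr\}
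&\le n^{C\eta}\frac{g^{p-1}}n
\Bigl(\frac{n^{1-a}}g+\frac{n^{-1/d}\lambda^b}g\Bigr)\\
&\le n^{C\eta}g^{p-2}\bigl\{n^{-a}+\eps_n^2(\eps_n/g)^b\bigr\}.
\end{align*}
Since $p-2\le b$, summation over $g$ and $A$ gives
\begin{equation}\label{eq:step}
\SW_p^p(\mu,\nu)\le n^{C\eta}(n^{-a}+n^{-p\beta}).
\end{equation}

For general $\mu$, first round to the centers of a grid of mesh $1/K$. Then
repeat two operations until at most $K$ atoms remain. First, merge all atoms of
mass below $K^{-d-p}$ into the heaviest atom, at cost $C/K$. Second, if more than
$K$ atoms remain, apply \eqref{eq:step} to the most numerous dyadic class of
masses. This class contains a fraction at least $c/\log K$ of the atoms. There
are at most $C\log^2K$ rounds, each with $n\ge cK/\log K$. The first assertion
follows by taking $\eta$ small and, for $d\ge4$, taking $a$ close to
$a_d<2\beta$.

Rounding locations and masses shows that the measures with at most $K$ atoms
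have entropy at most $CK\log K$ at radius $1/K$. As $\beta'$ is arbitrary,
\eqref{eq:rough} follows.
\end{proof}

The strict inequality $p>2$ allows us to remove the loss in \eqref{eq:rough} for
the quadratic distance.

\begin{theorem}\label{thm:full}
Let $d\in\{2,3\}$. There is a universal constant $C$ such that
\begin{equation}\label{eq:upper}
\log N(\eps,S,\SW_2)\le C\eps^{-2d/(d+1)},\quad
\emptyset\ne S\subseteq\W,\quad 0<\eps\le1.
\end{equation}
For every $\mu\in\mathrm{ACC}$, there are $c_\mu>0$ and $0<\eps_\mu\le1$ such
that
\begin{equation}\label{eq:lower}
\log N(\delta\eps,B_\W(\mu,\delta),\SW_2)\ge c_\mu(\delta\eps)^{-2d/(d+1)},
\quad 0<\delta\le1,\quad 0<\eps\le\eps_\mu.
\end{equation}
For these $\mu$, it follows that $I_\W(\mu,\delta)\asymp\delta^{-d/(d+1)}$ as
$\delta\to0$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} For a large integer $j_0$, put
\[
w:=2^{-j_0},\quad n:=w^{-d},\quad \eps_n:=w^D=\sqrt{w/n},\quad
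j_1:=\lceil Dj_0\rceil,\quad \zeta:=\frac1{48d},\quad \zeta':=\frac\zeta{5d}.
\]
Let $x^{(j)}$ be the center of the dyadic cube of side $2^{-j}$ containing $x$.
At cost $C\eps_n$, we may assume that all measures are supported on the centers
of generation $j_1$. It suffices to give each measure one of $e^{Cn}$ labels so
that equal labels imply distance at most $C\eps_n$. The label has four parts, of
which the last three are recorded for every symmetry of the cube.

First, take $p$ from Proposition~\ref{prop:atoms} and put $G:=\eps_nn^{\zeta'}$.
By \eqref{eq:rough}, there is a partition of $\W$ into $e^{Cn}$ sets within which
\begin{equation}\label{eq:label1}
G^{2-p}\SW_p^p(\mu,\nu)\le\eps_n^2.
\end{equation}
Record the set containing $\mu$.

Second, write $\mu=\mu_0+\mu_1$, where $\mu_1$ is the restriction to the dyadic
cubes of side $w$ and mass above $n^{\zeta-1}$. Record these cubes, for which
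there are at most $2^n$ choices. A dyadic cube of side $\ell\ge\eps_n$ has
$\mu_0$-mass at most $n^\zeta\max(\ell,w)^d\le n^\zeta\ell^{4/3}$. For $\mu_0$
and Lebesgue measure on any Borel subset of $Z$, we thus have
$e(\ell)\le Cn^{\zeta/2}\ell^{1/6}$. Put $f_g(z):=\int\chi_g([x,z])\dd\mu_0(x)$
and $\rho:=w^{1/4}$. Lemma~\ref{lem:highlow}, applied to the sets where
$f_g-f_\rho$ is positive and negative, gives
$\|f_g-f_\rho\|_{L^1(Z)}\le Cn^{-\zeta}$ for $\eps_n\le g\le\rho$.

The function $f_\rho$ is $C\rho^{-2}$-Lipschitz. Record its values to accuracy
$\rho$ on a grid of mesh $\rho^3$. There are at most $\exp(Cn^{3/4}\log n)$
outcomes, and each determines a function $f\ge0$ with
\begin{equation}\label{eq:label2}
\|f_g-f\|_{L^1(Z)}\le Cn^{-\zeta},\quad \eps_n\le g\le\rho.
\end{equation}
Put $\omega:=1/(f+n^{-\zeta})$. Then $\int_Z\omega^{-1}\le C$, and
$\int_Z\omega f_g\le C$ for these $g$.

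Third, we approximate $F_{\mu_0}$ in $L^2(Z,\omega\dd z)$ by Maurey's sampling
argument \citep{Pi1981}. Write $F_{\mu_0}=\sum_{j=0}^{j_1}\int h_{j,x}\dd\mu_0(x)$,
where $h_{0,x}(z):=\one_z(x^{(0)})$ and
$h_{j,x}(z):=\one_z(x^{(j)})-\one_z(x^{(j-1)})$. The function $h_{j,x}$ vanishes
unless $|[x,z]|\le C2^{-j}$. Use $\int\omega f_{C2^{-j}}\le C$ when
$C2^{-j}\le\rho$, and $\omega\le n^\zeta\le C2^{j_0-j}$ otherwise. This gives
\[
\int\|h_{j,x}\|^2_{L^2(\omega)}\dd\mu_0(x)\le C2^{-j}2^{(j_0-j)_+}.
\]
Sample $N_j$ times from $\mu_0$, assigning the missing mass to the zero
function. Some sample average approximates $\int h_{j,x}\dd\mu_0$ with squared
error at most the last bound divided by $N_j$. There are at most
$\binom{2^{jd}+N_j}{N_j}$ possible averages. Choose
\[
N_j:=n2^{4(j_0-j)}\quad(j<j_0),\qquad
N_j:=\lceil n2^{(j_0-j)/2}\rceil\quad(j\ge j_0).
\]
The errors sum to at most $C\eps_n$. Since $\log\binom{K+N}N\le N\log(2eK/N)$ for
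$N\le K$, and symmetrically for $K\le N$, the logarithms of the counts sum to at
most $Cn$. Record these averages.

Fourth, treat $\mu_1$ in the same way with weight $1$, for which the second
moments are at most $C2^{-j}$. If $j\le(1+\zeta/2)j_0$, at most $n^{1-\zeta/2}$
cubes of generation $j$ meet the recorded cubes, and we take $N_j=n^3$. For
larger $j$, take $N_j=\lceil n/\log^2n\rceil$. There are at most $e^{Cn}$
outcomes, and the total error is at most
$C\eps_nn^{-\zeta/(4d)}\log n\le C\eps_nn^{-\zeta'}$.

Now suppose that $\mu$ and $\nu$ have the same label, and put
$D_i:=|F_{\mu_i}-F_{\nu_i}|$ for $i=0,1$. Then
\[
\int_Z\omega D_0^2\le C\eps_n^2,\quad \int_ZD_0\le C\eps_n,\quad
\int_ZD_1\le C\eps_nn^{-\zeta'}.
\]
Moreover, $A_\mu(z,g)\ge cgf_g\ge cg(\omega^{-1}-n^{-\zeta}-|f_g-f|)$. By
\eqref{eq:label2}, each symmetry contributes to $\int_0^G\Psi$ at most
\[
G\int_ZD_1+\eps_n\int_ZD_0+\int_Z\int_0^\infty(D_0-cg/\omega)_+\dd g\dd z
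+CG^2n^{-\zeta}\le C\eps_n^2.
\]
Lemma~\ref{lem:transport} and \eqref{eq:label1} give
$\SW_2(\mu,\nu)\le C\eps_n$. This proves \eqref{eq:upper}.

\emph{Lower bound.} Choose $c_0>0$ and a Borel set $X\subseteq[0,1)^d$ with
$|X|>0$ and $\mu\ge c_0\one_X\dd x$. Constants may now depend on $c_0$ and $|X|$.
For small dyadic $w$, there are $n\ge|X|w^{-d}/2$ dyadic cubes $Q_j$ of side $w$
with $|X\cap Q_j|\ge|X|w^d/2$. On each, choose a polynomial of degree $d+1$ and
supremum norm $1$ that is orthogonal in $L^2(X\cap Q_j)$ to all polynomials of
degree at most $d$. Let $\varphi_j$ be its product with $\one_{X\cap Q_j}$, and
put
\[
H_j(\theta,y):=\int_{\theta\cdot x\le y}\varphi_j(x)\dd x.
\]
Norms of these functions refer to $\dd\sigma\dd y$.

Rescale $Q_j$ to the unit cube for a moment. By compactness, the normalized
polynomials are close to zero only on sets of uniformly small measure. Thus,
$\int\varphi_j^2\ge c$, and some moment of $\varphi_j$ of order $d+1$ has
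absolute value at least $c$. Since
$\int(\theta\cdot x)^{d+1}\varphi_j\dd x=-(d+1)\int y^dH_j\dd y$, we get
$\|H_j\|_2\ge c$. At the original scale, this reads $\|H_j\|_2^2\ge cw^{2d+1}$.

The inner product $\langle H_i,H_j\rangle$ is a constant multiple of
$\iint|x-\tilde x|\varphi_i(x)\varphi_j(\tilde x)\dd x\dd\tilde x$. By the
vanishing moments and Taylor expansion in both variables, its absolute value is
at most $Cw^{2d+1}(1+\dist(Q_i,Q_j)/w)^{-2d-1}$. Schur's test gives
\[
\Phi(h):=\Bigl\|\sum_jh_jH_j\Bigr\|_1\le Cw^{d+1/2}\|h\|_2,\quad h\in\R^n.
\]
A hyperplane meets at most $Cw^{1-d}$ cubes, so $\sum_jH_j^2\le Cw^{d+1}$
pointwise. For uniformly distributed $\xi\in\{-1,1\}^n$, Khintchine's inequality
gives
\[
\E\Phi(\xi)\ge c\int\Bigl(\sum_jH_j^2\Bigr)^{1/2}
\ge cw^{-D}\sum_j\|H_j\|_2^2\ge cw^D.
\]
By symmetry and convexity, $\E\Phi(\xi-h)\ge\E\Phi(\xi)$ for every $h$. A convex
$\Lambda$-Lipschitz function of $\xi$ deviates from its mean by more than $y$
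with probability at most $Ce^{-cy^2/\Lambda^2}$ \citep{Ta1995}. Hence,
$\Phi(\xi-h)\le cw^D/2$ with probability at most $C\exp(-cw^{-d})$. Taking a
maximal separated set, we obtain $\Omega\subseteq\{-1,1\}^n$ with
$\log|\Omega|\ge c_1w^{-d}$ and $\Phi(h-h')\ge cw^D$ for distinct
$h,h'\in\Omega$.

Put $\mu_h:=\mu+(c_0/2)\sum_jh_j\varphi_j\dd x\in\W$. By \eqref{eq:upper}, $\W$
is covered by $\exp(c_1w^{-d}/2)$ sets of diameter at most $C_2w^D$. One of them
contains $\mu_h$ for all $h$ in a set $\Omega'\subseteq\Omega$ with
$\log|\Omega'|\ge c_1w^{-d}/2$. Fix $h_0\in\Omega'$, and define
\begin{equation}\label{eq:family}
\nu_h:=\mu+\tfrac12(\mu_h-\mu_{h_0}),\quad h\in\Omega',\qquad
\text{so that}\quad\tfrac12\mu\le\nu_h\le\tfrac32\mu.
\end{equation}
The measures $\mu$ and $\nu_h$ have the common nonnegative part
$\mu-\mu_{h_0}/2$. By convexity,
$\SW_2(\mu,\nu_h)\le\SW_2(\mu_{h_0},\mu_h)\le C_2w^D$. For distinct
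$h,h'\in\Omega'$,
\[
\SW_2(\nu_h,\nu_{h'})\ge\SW_1(\nu_h,\nu_{h'})=\frac{c_0}4\Phi(h-h')\ge c_2w^D.
\]
Choose the smallest dyadic $w$ with $c_2w^D\ge2\delta\eps$. If $\eps_\mu$ is
small, then $w$ is small enough for the construction and $C_2w^D<\delta$. All
the $\nu_h$ then lie in $B_\W(\mu,\delta)$, and no open ball of radius
$\delta\eps$ contains two of them. This proves \eqref{eq:lower}. The assertion on
$I_\W$ follows by integration, since $d/(d+1)<1$.
\end{proof}

\begin{corollary}\label{cor:six}
Let $4\le d\le6$ and $0<\alpha<1-1/a_d$. Then
$I_\W(\mu,\delta)\le C_\alpha\delta^{\alpha-1}$ for all $\mu\in\W$ and
$0<\delta\le1$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:rough} with $1/\beta'=2(1-\alpha)$ and integrate.
\end{proof}

\section{Class of distributions with positive densities}\label{sec:cont}

Let $\Wc$ consist of the measures in $\W$ that have an almost everywhere
positive density. As in the univariate case, restriction to this class does not
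change the rate.

\begin{theorem}\label{thm:cont}
Let $d\in\{2,3\}$ and $\mu\in\Wc$. With constants depending only on $\mu$,
\[
\log N(\delta\eps,B_{\Wc}(\mu,\delta),\SW_2)\asymp(\delta\eps)^{-2d/(d+1)},
\quad 0<\delta\le1,\quad 0<\eps\le\eps_\mu,
\]
and $I_{\Wc}(\mu,\delta)\asymp\delta^{-d/(d+1)}$ as $\delta\to0$.
\end{theorem}

\begin{proof}
The upper bounds follow from \eqref{eq:upper}. The measures in
\eqref{eq:family} lie between $\mu/2$ and $3\mu/2$, so they belong to $\Wc$. The
proof of \eqref{eq:lower} therefore applies with the same constants.
\end{proof}

\section{Uniform local entropy bounds}\label{sec:uniform}

Uniform convergence results use a supremum over a set of centers
\citep{PM2019,Torus2026}. For $\M\in\{\W,\Wc\}$ and nonempty
$\mathcal A\subseteq\M$, put
\begin{align*}
I_\M^{\rm out}(\mathcal A,\delta)&:=\sup_{\mu\in\mathcal A}I_\M(\mu,\delta),\\
I_\M^{\rm in}(\mathcal A,\delta)&:=\int_0^1\sup_{\mu\in\mathcal A}
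\sqrt{1+\log N(\delta\eps,B_\M(\mu,\delta),\SW_2)}\dd\eps.
\end{align*}

\begin{theorem}\label{thm:uniform}
Let $d\in\{2,3\}$ and $0<\delta\le1$. With a universal constant $C$,
\[
I_\M^{\rm out}(\mathcal A,\delta)\le I_\M^{\rm in}(\mathcal A,\delta)
\le C\delta^{-d/(d+1)}.
\]
If $\mathcal A$ meets $\mathrm{ACC}$, then
$I_\M^{\rm out}(\mathcal A,\delta)\ge c_{\mathcal A}\delta^{-d/(d+1)}$ for some
$c_{\mathcal A}>0$. This applies to every ball $\mathcal A=B_\M(\mu_\oplus,r)$,
with a constant depending only on $r$.
\end{theorem}

\begin{proof}
The bound \eqref{eq:upper} does not involve the center, which gives the first
assertion. The second follows from Theorem~\ref{thm:full} or
Theorem~\ref{thm:cont} at one center in $\mathcal A\cap\mathrm{ACC}$. For the
last, put $c_0:=\min\{1,r^2/(2d)\}$ and
$\mu:=(1-c_0)\mu_\oplus+c_0\one_{[0,1]^d}\dd x$. Then $\mu\in\M$ and
$\SW_2^2(\mu,\mu_\oplus)\le c_0d<r^2$. In the proof of \eqref{eq:lower} at this
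center, we may take $X=[0,1)^d$, so the constants depend only on $c_0$.
\end{proof}

\begin{remark}
For $d\in\{2,3\}$, the upper bounds were proved for $\SW_2$ and the separation
for $\SW_1$. Theorems~\ref{thm:full}, \ref{thm:cont} and~\ref{thm:uniform}
therefore hold for every $\SW_p$ with $1\le p\le2$. By \eqref{eq:lower} and the
count of $K$-atom measures, the exponent $\beta$ in
Proposition~\ref{prop:atoms} cannot be increased in these dimensions. Finally,
sharpness here concerns the entropy condition \eqref{eq:condition}. Particular
estimators may converge faster than this condition alone guarantees.
\end{remark}

\end{document}
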